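# Monotonicity and Kernel-Uniform Well-Posedness of Coupled Forward-Backward Volterra Integral Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether monotonicity is necessary for the well-posedness of coupled forward-backward Volterra integral equations (FBVIEs, for short). The equations considered are deterministic and have a time-independent Lipschitz coupling. Their memory is carried by one scalar kernel and its transpose. We fix the coupling and require unique solvability for a whole class of kernels, with an $L^2$ estimate independent of the kernel and the horizon. For the class of all kernels, this is equivalent to the strong form of Peng and Wu's monotonicity condition. For kernels of positive type, it is equivalent to the existence of a constant strict bridge of Yong's type. For irreducible couplings, uniqueness alone forces the non-strict versions of these conditions. Convolution kernels behave differently: for linear couplings, the exact condition is the existence of a *plurisubharmonic* bridge. We construct a linear system in $\mathbb R^4\times\mathbb R^4$ that is well-posed for every integrable convolution kernel on every horizon, although it satisfies neither classical condition, even in non-strict form.

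**Keywords.** forward-backward Volterra integral equation, method of continuation, monotonicity condition, convolution kernel, plurisubharmonic function.

**AMS subject classifications.** 45D05, 45G15, 45E10, 32U05, 49K21.

## 1 Introduction

Consider the problem of minimizing $\int_0^Tc(X(t),\alpha(t))dt$ subject to a state equation with memory,
$$X(t)=x_0(t)+\int_0^tk(t,s)\,b(X(s),\alpha(s))\,ds .$$
When the minimized Hamiltonian $\mathcal H(x,y)$ is smooth, the maximum principle leads to a system
$$\left\{\begin{aligned}
X(t)&=x_0(t)+\int_0^tk(t,s)\big[f(X(s),Y(s))+f_0(s)\big]ds,\\
Y(t)&=y_0(t)+\int_t^Tk(s,t)\big[g(X(s),Y(s))+g_0(s)\big]ds,
\end{aligned}\right.\tag{1.1}$$
with $f=\mathcal H_y$, $g=\mathcal H_x$ and $y_0,f_0,g_0$ equal to zero. We study (1.1) for a general *coupling* $F=(f,g)$, with $X\in\mathbb R^n$ and $Y\in\mathbb R^m$.

For $k\equiv1$, system (1.1) is a forward-backward differential equation. The method of continuation solves it on every horizon under the monotonicity condition
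$$\langle G\widehat f,\widehat y\rangle-\langle\widehat g,G\widehat x\rangle\le-\gamma\big(|\widehat x|^2+|\widehat y|^2\big),\tag{1.2}$$
where hats denote increments. Hu and Peng [4] treated $G=I$. Peng and Wu [12] allowed a matrix $G$ of full rank and certain degenerate right-hand sides. Yong [18] replaced the form $\langle Gx,y\rangle$ behind (1.2) by a more general, possibly time-dependent, quadratic form called a *bridge*.

For equations with memory, Hamaguchi [3] proved solvability on short horizons, and Wang, Yong and Zhou [17] treated linear-quadratic optimality systems. Li, Wang and Yong [8] extended the method of continuation to nonlinear FBVIEs by means of a non-local monotonicity condition. Their Example 4.2, with $A=0$, $\psi=0$ and $B=kI$, takes the form (1.1) when the integrated backward variable is used as the unknown. Their condition then becomes (1.2) with $G=I$ and right-hand side $-\gamma|\widehat x|^2$. Recently, Fontana, Martini and Pham [2] solved a linear Volterra system from mean field games for all kernels in their class, under a structural condition on the coefficients.

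These conditions are only sufficient, and for $k\equiv1$ monotonicity is far from necessary; see [9] and Example 4.2 below. However, the kernel disappears from the condition of [8] in the example just mentioned. That condition therefore solves (1.1) for all regular kernels at once. This suggests two questions.

(i) *If (1.1) is well-posed whatever the kernel, must the coupling be monotone?*

(ii) *What is the exact condition when the kernel is of positive type, or of convolution form?*

We first understand well-posedness to include an $L^2$ estimate that is uniform in the kernel and the horizon. The answers are then as follows.

| Kernels | Couplings | Necessary and sufficient condition |
|---|---|---|
| all | Lipschitz | (1.2) for some $G$ and $\gamma>0$ |
| positive type | Lipschitz | a constant strict bridge |
| convolution | linear | a plurisubharmonic bridge |

In the first two cases we also show that, for irreducible couplings, mere uniqueness implies the condition with $\gamma=0$. The third condition is strictly weaker than (1.2). Thus monotonicity is necessary for general memory, but not for time-invariant memory.

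There are two main difficulties. To prove necessity, we must build a *causal* kernel for which a given nonlinear system has two exact solutions. To go beyond monotonicity for convolution kernels, we need an estimate that does not come from a constant quadratic bridge. We obtain it from subharmonicity in the frequency variable.

Section 2 states the results. Section 3 proves the characterizations. Section 4 treats scalar systems and constructs the non-monotone example.

## 2 Preliminaries and the main results

Let $n,m\ge1$ and $d=n+m$. The following is assumed throughout.

**(A)** The map $F=(f,g):\mathbb R^d\to\mathbb R^n\times\mathbb R^m$ is Lipschitz, with constant $L$.

A *kernel* consists of a horizon $T>0$ and a real measurable function $k$ on $\{0\le s\le t\le T\}$ such that $|k|$ defines a bounded operator on $L^2(0,T)$. We write
$$(Ku)(t)=\int_0^tk(t,s)u(s)ds,\qquad(K^*v)(t)=\int_t^Tk(s,t)v(s)ds .$$
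These operators act componentwise, and $\|\cdot\|$ denotes the $L^2$ norm. We use three classes, each with arbitrary horizons:

- $\mathcal K_{\rm all}$ consists of all kernels.
- $\mathcal K_{\rm pos}$ consists of the kernels of *positive type*, meaning $\langle Ku,u\rangle\ge0$ for all $u$. It contains $(t-s)^{\alpha-1}$ for $0<\alpha\le1$.
- $\mathcal K_{\rm conv}$ consists of the kernels $k(t-s)$ with $k\in L^1(0,T)$.

We call $F$ *uniformly well-posed* over a class $\mathcal K$ if (1.1) has exactly one solution $Z=(X,Y)\in L^2$ for each $k\in\mathcal K$ and each $D=(x_0,y_0,f_0,g_0)\in L^2$, and
$$\|Z_1-Z_2\|\le C_0\|D_1-D_2\|\tag{2.1}$$
with $C_0$ independent of $k$ and $T$.

Put $H=(f,-g)$. Let $\mathcal B_{\rm pos}$ be the set of real symmetric matrices
$$\Phi=\begin{pmatrix}P&G^\top\\G&-Q\end{pmatrix},\qquad P\ge0,\quad Q\ge0,\quad G\in\mathbb R^{m\times n},$$
and let $\mathcal B_{\rm all}$ be the subset with $P=0$ and $Q=0$. Define
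$$q_\Phi(z,w)=\langle\Phi w,H(z+w)-H(z)\rangle,\qquad z,w\in\mathbb R^d .$$
For $\Phi\in\mathcal B_{\rm all}$, this is the left-hand side of (1.2). We call $\Phi$ a *strict bridge* if $q_\Phi(z,w)\le-\gamma|w|^2$ for some $\gamma>0$ and all $z,w$.

**Theorem 2.1.** *Let* (A) *hold.*

(i) *$F$ is uniformly well-posed over $\mathcal K_{\rm all}$ if and only if it has a strict bridge in $\mathcal B_{\rm all}$.*

(ii) *$F$ is uniformly well-posed over $\mathcal K_{\rm pos}$ if and only if it has a strict bridge in $\mathcal B_{\rm pos}$.*

A product subspace $V=V_1\times V_2\subset\mathbb R^n\times\mathbb R^m$ is *invariant* if $F(z+w)-F(z)\in V$ for all $z\in\mathbb R^d$ and $w\in V$. We call $F$ *irreducible* if the only invariant product subspaces are $\{0\}$ and $\mathbb R^d$. Otherwise (1.1) splits into two smaller systems that can be treated in succession.

**Theorem 2.2.** *Let* (A) *hold and let $F$ be irreducible. Consider (1.1) with $f_0=0$, $g_0=0$ and arbitrary continuous $x_0,y_0$.*

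(i) *Suppose there is at most one continuous solution for every smooth kernel $k\ge0$. Then $n=m$, and some invertible $\Phi\in\mathcal B_{\rm all}$ satisfies $q_\Phi\le0$ and $q_\Phi\not\equiv0$.*

(ii) *Suppose there is at most one continuous solution for every continuous kernel of positive type. Then some invertible $\Phi\in\mathcal B_{\rm pos}$ satisfies $q_\Phi\le0$.*

Now let $F$ be linear, and extend it complex-linearly. For $p=(u,v)$ and $w=(x,y)$ in $\mathbb C^n\times\mathbb C^m$, write
$$[p;w]=\begin{pmatrix}u^\top&\bar v^\top\\x^\top&\bar y^\top\end{pmatrix}\in\mathbb C^{2\times d}.$$
A *plurisubharmonic bridge* for $F$ is a plurisubharmonic function $U:\mathbb C^{2\times d}\to\mathbb R$, bounded on the unit sphere, such that
$$\begin{aligned}
&U(\lambda\Theta A)=\lambda^2U(A)&&\text{for }\lambda>0,\ \Theta\in SU(2),\ A\in\mathbb C^{2\times d},\\
&U([Fw;w])<0&&\text{for }w\in\mathbb C^d\setminus\{0\}.
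\end{aligned}\tag{2.2}$$
To compare this with monotonicity, set
$$S([p;w])=uy^*-xv^*\in\mathbb C^{n\times m}.\tag{2.3}$$
The entries of $S(A)$ are $2\times2$ minors of $A$, so $S$ is holomorphic and $SU(2)$-invariant. Condition (1.2) says exactly that the pluriharmonic function $\operatorname{Re}\operatorname{tr}(GS)$ satisfies (2.2).

**Theorem 2.3.** *A linear coupling is uniformly well-posed over $\mathcal K_{\rm conv}$ if and only if it has a plurisubharmonic bridge.*

**Theorem 2.4.** *Let $n=m=4$ and*
$$\begin{aligned}f(x,y)&=(M+I)x-\rho y,\\ g(x,y)&=\rho x+(M^\top-I)y,\end{aligned}\qquad
M=\begin{pmatrix}3&1&0&0\\0&3&1&0\\0&0&3&2\\0&0&0&3\end{pmatrix}.$$
*There is $\rho_0\in(0,1)$ such that the following hold for $\rho_0<\rho<1$.*

(i) *$F$ is uniformly well-posed over $\mathcal K_{\rm conv}$. So is $F+R$ whenever $R$ has a sufficiently small Lipschitz constant.*

(ii) *No nonzero $\Phi\in\mathcal B_{\rm pos}$ satisfies $q_\Phi\le0$.*

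(iii) *Uniqueness fails for some smooth nonnegative kernel, and for some continuous kernel of positive type.*

**Remark 2.5.** The sufficiency in Theorem 2.1 is the energy argument of [4, 8, 12, 18]. The necessity statements rest on convex separation, as do the lossless S-procedure of Megretski and Treil [10] and the converse passivity theorems of Khong and van der Schaft [5]. The closest result known to us is that of Klep, Pascoe and Volčič [6, Proposition 2.4 and Theorem 2.6]. They characterize the linear pencils that are invertible, or uniformly invertible, at all tuples of self-adjoint matrices. This corresponds to a linear $F$, with $K$ replaced by an arbitrary non-causal matrix. We know of no earlier version of Theorems 2.3 and 2.4.

**Remark 2.6.** Exploiting commutation with delays goes back to the multiplier theory of Zames and Falb [19]. Proving Hardy space inequalities by subharmonic minorants is the method of Pichorides [13]. The odd homogeneous function in Lemma 4.3 plays a role similar to the cancellation condition in Maz'ya's inequalities [11, 16].

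## 3 Well-posedness

### 3.1 Sufficiency of a strict bridge

**Lemma 3.1.** *Let $\mathcal K$ be one of the three classes. Suppose (2.1) holds for all $k\in\mathcal K$ and all pairs of solutions that exist. Then $F$ is uniformly well-posed over $\mathcal K$. So is $F+R$ if $R$ has Lipschitz constant at most $1/(2C_0)$.*

*Proof.* Fix $k\in\mathcal K$. The system with kernel $\lambda k$ is solvable for $\lambda=0$. Suppose it is solvable for all data at some $\lambda\ge0$. Map $W\in L^2$ to the solution with kernel $\lambda k$ and data
$$\big(x_0+\delta K[f(W)+f_0],\ y_0+\delta K^*[g(W)+g_0],\ f_0,\ g_0\big).$$
This map is a contraction if $\delta C_0L\|K\|<1$, and its fixed point solves the system with kernel $(\lambda+\delta)k$. The step does not depend on $\lambda$, so we reach $\lambda=1$.

For $F+R$, regard $R(Z)$ as part of $(f_0,g_0)$. This gives (2.1) with constant $2C_0$, and the first assertion applies. ∎

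*Proof of sufficiency in Theorem 2.1.* For $u,v\in L^2$, the terms containing $G$ cancel in
$$\int_0^T\big\langle\Phi(Ku,K^*v),(u,-v)\big\rangle dt=\langle KP^{1/2}u,P^{1/2}u\rangle+\langle KQ^{1/2}v,Q^{1/2}v\rangle .$$
The right-hand side is zero in case (i) and nonnegative in case (ii). Take $(u,v)$ to be the difference of the integrands $F(Z)+(f_0,g_0)$ of two solutions. Then $(Ku,K^*v)=\widehat Z-(\widehat x_0,\widehat y_0)$, and hence
$$\gamma\|\widehat Z\|^2\le C\|\widehat D\|\big(\|\widehat Z\|+\|\widehat D\|\big),$$
where $C$ depends only on $\Phi$ and $L$. Apply Lemma 3.1. ∎

### 3.2 Necessity for general kernels

It is convenient to work with a family $\mathcal F$ of Lipschitz couplings. We call it irreducible if no product subspace other than $\{0\}$ and $\mathbb R^d$ is invariant for all its members.

**Lemma 3.2.** *Let $\mathcal F$ be irreducible and $0\ne\Phi\in\mathcal B_{\rm pos}$. If $q_\Phi\le0$ for every $F\in\mathcal F$, then $\Phi$ is invertible.*

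*Proof.* If $\Phi(x,y)=0$, pairing with $(x,-y)$ gives $\langle Px,x\rangle+\langle Qy,y\rangle=0$. Thus $Px=0$ and $Qy=0$, and then $Gx=0$ and $G^\top y=0$. So $\ker\Phi$ is a product subspace. For $w\in\ker\Phi$, $\xi\in\mathbb R^d$ and $\tau\in\mathbb R$,
$$\tau\langle\Phi\xi,H(z+w+\tau\xi)-H(z)\rangle=q_\Phi(z,w+\tau\xi)\le0 .$$
Letting $\tau\to0$ from both sides gives $H(z+w)-H(z)\in\ker\Phi$. Hence $\ker\Phi$ is invariant, and therefore zero. ∎

A *collision* for a continuous kernel $k$ consists of a piecewise constant map $t\mapsto F_t\in\mathcal F$ and two distinct continuous paths $Z_1,Z_2$ such that
$$Z_1-Z_2=(K\widehat f,K^*\widehat g),\qquad(\widehat f,\widehat g)(t)=F_t(Z_1(t))-F_t(Z_2(t)).\tag{3.1}$$
Both paths then solve (1.1) with coupling $F_t$, with $f_0=0$ and $g_0=0$, and with the same continuous $x_0,y_0$. Indeed, we may define $x_0,y_0$ by the equations for $Z_1$.

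A *pulse* consists of $F\in\mathcal F$, points $z$ and $w=(x,y)$ of $\mathbb R^d$, and a smooth function $0\le\beta\le1$ with compact support in a bounded open interval. Its *output* is
$$(u,v)=\int\beta(s)\big[F(z+\beta(s)w)-F(z)\big]ds,\qquad h:=(u,-v).$$
We use three facts about pulses:

- Dilating time multiplies the output by any positive number and leaves $w$ unchanged.
- On the interval $(0,1)$, the output tends to $F(z+w)-F(z)$ as $\beta\uparrow1$.
- We have $\langle\Phi w,h\rangle=\int q_\Phi(z,\beta(s)w)ds$.

**Proposition 3.3.** *Let $\mathcal F$ be irreducible, and suppose no smooth kernel $k\ge0$ has a collision. Then some $\Phi\in\mathcal B_{\rm all}$ satisfies $q_\Phi\le0$ for every $F\in\mathcal F$, and $q_\Phi\not\equiv0$ for at least one.*

*Proof.* Let $\mathcal C$ be the set of finite sums of the matrices $yu^\top-vx^\top$ over pulses. It is a convex cone. If it is not a linear subspace, there is $G$ with $\langle G,\cdot\rangle\le0$ on $\mathcal C$ and not identically zero there. Since $\langle G,yu^\top-vx^\top\rangle=\langle\Phi w,h\rangle$, the conclusion follows. We therefore assume that $\mathcal C$ is a subspace and construct a collision.

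*Step 1: choice of pulses.* Choose $n$ opening pulses such that $u_1,\dots,u_n$ is a basis of $\mathbb R^n$ and
$$x_j\in\operatorname{span}(u_1,\dots,u_{j-1}).$$
This can be done inductively, because $\operatorname{span}(u_1,\dots,u_{j-1})\times\mathbb R^m$ is not invariant for $j\le n$. In the same way, working backwards, choose $m$ closing pulses whose $v$'s form a basis of $\mathbb R^m$, with each $y$ in the span of the later $v$'s.

Since $\mathcal C=-\mathcal C$, we can insert further pulses between the two groups so that $\sum_j(y_ju_j^\top-v_jx_j^\top)=0$. Let $\mathbf X,\mathbf Y,\mathbf U,\mathbf V$ be the matrices with rows $x_j^\top,y_j^\top,u_j^\top,v_j^\top$. Then $\mathbf Y^\top\mathbf U=\mathbf V^\top\mathbf X$.

*Step 2: a triangular matrix.* Let $\mathbf A$ be the left inverse of $\mathbf U$ whose columns vanish outside the opening indices. Let $\mathbf B$ be the left inverse of $\mathbf V$ whose columns vanish outside the closing indices. Put
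$$\kappa=\mathbf X\mathbf A+\mathbf B^\top\mathbf Y^\top-\mathbf B^\top\mathbf V^\top\mathbf X\mathbf A .$$
Then $\kappa\mathbf U=\mathbf X$ and $\kappa^\top\mathbf V=\mathbf Y$.

For $j\le n$, the entry $(\mathbf X\mathbf A)_{ij}$ is the coordinate of $x_i$ along $u_j$, so it vanishes for $j\ge i$. For $j>n$ it is zero. Thus $\mathbf X\mathbf A$ is strictly lower triangular, and so is $\mathbf B^\top\mathbf Y^\top$ for the same reason. The third term is supported on closing rows and opening columns. Hence $\kappa$ is strictly lower triangular.

*Step 3: the kernel.* Place two consecutive copies $\beta_{j,+},\beta_{j,-}$ of each pulse on the time axis, in the order of $j$ and with gaps between them. Set $(Z_1,Z_2)=(z_j+\beta_{j,+}w_j,z_j)$ on the first copy, and $(Z_1,Z_2)=(z_j,z_j+\beta_{j,-}w_j)$ on the second. In the gaps, let $Z_1=Z_2$ move continuously to the next base point. Then
$$Z_1-Z_2=\sum_{j,\sigma}\sigma\beta_{j,\sigma}w_j,\qquad\int\beta_{j,\sigma}(\widehat f,\widehat g)\,ds=\sigma(u_j,v_j).$$
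Define the smooth nonnegative kernel
$$k(t,s)=\sum_{i>j}\ \sum_{\sigma,\tau=\pm1}(\sigma\tau\kappa_{ij})^+\beta_{i,\sigma}(t)\beta_{j,\tau}(s).$$
Since $\sum_\tau\tau(\tau a)^+=a$, the identities of Step 2 give (3.1). The paths are distinct because $u_1\ne0$. ∎

### 3.3 Necessity for kernels of positive type

**Proposition 3.4.** *Let $\mathcal F$ be irreducible, and suppose no continuous kernel of positive type has a collision. Then some nonzero $\Phi\in\mathcal B_{\rm pos}$ satisfies $q_\Phi\le0$ for every $F\in\mathcal F$.*

*Proof.* Consider the convex cone generated by the matrices $wh^\top+hw^\top$ over pulses and by the matrices $\operatorname{diag}(-P',Q')$ with $P',Q'\ge0$. If it is not the whole space of symmetric matrices, separation gives the required $\Phi$. We assume it is the whole space and construct a collision.

*Step 1: a control problem for Gram matrices.* Consider
$$\Xi'(t)=\big[H_t(z(t)+\Xi(t)e(t))-H_t(z(t))\big]e(t)^\top,\qquad\Xi(t)\in\mathbb R^{d\times r}.\tag{3.2}$$
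Here $r$ is arbitrary, $F_t\in\mathcal F$ is piecewise constant, $z$ and $e$ are continuous, and $e$ vanishes at both ends of the time interval. Write $\Gamma_0\rightsquigarrow\Gamma_1$ if some solution has $\Xi\Xi^\top=\Gamma_0$ at the start and $\Xi\Xi^\top=\Gamma_1$ at the end.

Two matrices with the same Gram matrix differ by an orthogonal right factor, after zero columns are appended. Such a factor can be absorbed into $e$, and $z$ can be moved freely while $e=0$. Hence $\rightsquigarrow$ is transitive. It is also preserved by adding one positive semidefinite matrix to both sides: append constant columns on which $e$ vanishes.

Suppose a solution on $[0,T]$ has $\Xi e\not\equiv0$, the first $n$ rows of $\Xi(0)$ vanish, and the last $m$ rows of $\Xi(T)$ vanish. Integrating (3.2) shows that $Z_1=z+\Xi e$ and $Z_2=z$ form a collision for
$$k(t,s)=\langle e(t),e(s)\rangle .$$
This kernel is of positive type, since $2\langle Ku,u\rangle=\big|\int_0^Teu\,dt\big|^2$. It remains to find such a solution.

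*Step 2: reaching full rank.* Suppose the range $V$ of $\Xi_0$ contains $\{0\}\times\mathbb R^m$ and is not $\mathbb R^d$. It is a product subspace, so irreducibility gives a pulse with $w\in V$ and $h\notin V$. Append a zero column to $\Xi_0$, and choose $e_0$ with $\Xi_0e_0=w$ and last coordinate $1$.

Compress the pulse in time by a small factor $\delta$ and take $e=\beta e_0$. Then $\Xi=\Xi_0+\eta(t)e_0^\top$ solves (3.2), where $\eta$ starts at $0$ and
$$\eta'=\beta\big[H\big(z+\beta(w+|e_0|^2\eta)\big)-H(z)\big].$$
The final value of $\eta$ is $\delta h+O(\delta^2)$, which lies outside $V$ for small $\delta$. The final range of $\Xi$ is $V+\mathbb R\eta$, and $\Xi e\not\equiv0$.

Repeating this gives $\operatorname{diag}(0,I)\rightsquigarrow\Gamma_a$ for some $\Gamma_a>0$. Working backwards in time gives $\Gamma_b\rightsquigarrow\operatorname{diag}(I,0)$ for some $\Gamma_b>0$.

*Step 3: joining the ends.* By our assumption on the cone, there are $P',Q'\ge0$ and finitely many pulses such that
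$$\Gamma_1-\Gamma_0=\sum_j(w_jh_j^\top+h_jw_j^\top),$$
where $\Gamma_0=\Gamma_a+\operatorname{diag}(0,Q')$ and $\Gamma_1=\Gamma_b+\operatorname{diag}(P',0)$. Compress these pulses by the factor $1/\nu$ and run the whole list $\nu$ times. During a pulse put $w(t)=\beta(t)w_j$ and $h(t)=H_t(z_j+w(t))-H_t(z_j)$. In the gaps put $w(t)=h(t)=0$. The path
$$\Gamma(t)=\Gamma_0+\int_0^t(wh^\top+hw^\top)ds$$
ends at $\Gamma_1$ and stays within $O(1/\nu)$ of the segment $[\Gamma_0,\Gamma_1]$. For large $\nu$ it is therefore positive definite.

Solve $\Xi'=hw^\top\Gamma^{-1}\Xi$ with $\Xi(0)=\Gamma_0^{1/2}$. The matrices $\Xi\Xi^\top$ and $\Gamma$ satisfy the same linear initial value problem, so they coincide. With $e=\Xi^\top\Gamma^{-1}w$ we have $\Xi e=w$, and (3.2) holds. Altogether,
$$\operatorname{diag}(0,I+Q')\rightsquigarrow\Gamma_0\rightsquigarrow\Gamma_1\rightsquigarrow\operatorname{diag}(I+P',0),$$
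and Step 1 yields a collision. ∎

*Proof of Theorem 2.2.* Apply Propositions 3.3 and 3.4 to $\mathcal F=\{F\}$, followed by Lemma 3.2. An element of $\mathcal B_{\rm all}$ can be invertible only if $n=m$. ∎

*Proof of necessity in Theorem 2.1.* Put $\varepsilon=1/(2C_0)$. Let $\mathcal F$ consist of all $F+R$ with $R$ linear of operator norm at most $\varepsilon$. This family is irreducible. It has no collisions in the given class, since (2.1) with $(f_0,g_0)=R_tZ_i$ would give $\|\widehat Z\|\le\frac12\|\widehat Z\|$.

The corresponding proposition and Lemma 3.2 give an invertible $\Phi$ with $q_\Phi\le0$ for every member of $\mathcal F$. Maximizing over $R$ shows that, for $F$ itself,
$$q_\Phi(z,w)\le-\varepsilon|\Phi w||w|.$$
Thus $\Phi$ is a strict bridge. ∎

**Remark 3.5.** Rescaling time moves a collision to any prescribed horizon. Moreover, the kernels constructed above satisfy $k(T,\cdot)=0$. So Theorem 2.2 remains true for a fixed $T$, and also when a terminal term $k(T,t)\Psi(X(T))$ is added to the backward equation.

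### 3.4 Sufficiency for convolution kernels

In the rest of this section $F$ is linear. By Lemma 3.1, uniform well-posedness over $\mathcal K_{\rm conv}$ is equivalent to
$$\|w\|\le C\|p-Fw\|\qquad\text{whenever }p=(u,v),\ w=(Ku,K^*v),\tag{3.3}$$
with one $C$ for all convolution kernels. Indeed, $w$ solves (1.1) with $(x_0,y_0)=0$ and $(f_0,g_0)=p-Fw$. Conversely, for a solution $Z$, apply (3.3) to $p=FZ+(f_0,g_0)$.

Define a closed cone and an $SU(2)$-invariant function by
$$\begin{aligned}\mathcal S&=\{\Theta[Fw;w]:\Theta\in SU(2),\ w\in\mathbb C^d\},\\ \varphi_c(A)&=c\operatorname{dist}(A,\mathcal S)^2-|A|^2,\end{aligned}$$
where $|A|$ is the Euclidean norm. We use the transform $\widetilde u(\omega)=(2\pi)^{-1/2}\int e^{i\omega t}u(t)dt$ and the Hardy spaces $\mathrm H^1,\mathrm H^2$ of the upper half-plane.

We need the Beurling–Lax theorem [7]. It states that a nonzero closed subspace of $L^2(\mathbb R_+;\mathbb C^2)$ invariant under right translations has transform $\Theta\mathrm H^2(\mathbb C^r)$. Here $r\le2$, and $\Theta$ is a bounded analytic $2\times r$ matrix function with isometric boundary values.

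*Proof of sufficiency in Theorem 2.3.* Let $U$ be a plurisubharmonic bridge. By upper semicontinuity, $U$ is below a negative constant near the intersection of $\mathcal S$ with the unit sphere. After multiplying $U$ by a positive number, we thus have $U\le\varphi_c$ for some $c$.

*Step 1: $\int_{\mathbb R}\varphi_c(N)d\omega\ge0$ for every $N\in\mathrm H^2(\mathbb C^{2\times d})$.* The function $U\circ N$ is subharmonic. Apply the Poisson inequality to the bounded function $N(\cdot+i\varepsilon)$, use $U\le\varphi_c$, and let $\varepsilon\to0$. For $\tau>0$ this gives
$$\pi\tau\,U(N(i\tau))\le\int_{\mathbb R}\frac{\tau^2}{\tau^2+\omega^2}\varphi_c(N(\omega))d\omega .$$
As $\tau\to\infty$, the left-hand side tends to zero, because $|U(A)|\le C|A|^2$ and $\tau|N(i\tau)|^2\to0$. The claim follows by dominated convergence.

*Step 2: factorization.* Fix $k\in L^1(0,T)$. The space
$$\mathcal G=\{(a,b)\in L^2(\mathbb R_+;\mathbb C^2):b=Ka\text{ on }(0,T)\}$$
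is closed and invariant under right translations. Its transform $\Theta\mathrm H^2(\mathbb C^r)$ contains $e^{i\omega T}\mathrm H^2(\mathbb C^2)$. Hence $r=2$, and $\det\Theta$ has no zeros in the half-plane.

For $(a,b),(a',b')\in\mathcal G$, the function $a*b'-b*a'$ vanishes on $(0,T)$. So the determinant of their transforms lies in $e^{i\omega T}\mathrm H^1$. Applying this to the columns of $\Theta/(\omega+i)$ shows that $e^{-i\omega T}\det\Theta$ is inner. It has no zeros, so it equals $\vartheta^2$ for an inner function $\vartheta$. Consequently
$$\Theta_1=e^{-i\omega T/2}\vartheta^{-1}\Theta\in SU(2)\quad\text{a.e. on }\mathbb R.$$

*Step 3: the estimate.* Let $p=(u,v)$ be real and $w=(X,Y)=(Ku,K^*v)$. Extend both by zero outside $(0,T)$. Time reversal gives $Y(T-\cdot)=K[v(T-\cdot)]$. Thus every pair $(u_j,X_j)$ and every pair $(v_i(T-\cdot),Y_i(T-\cdot))$ belongs to $\mathcal G$. The transform of $v(T-\cdot)$ is $e^{i\omega T}\overline{\widetilde v}$, so
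$$e^{i\omega T/2}\big[e^{-i\omega T/2}\widetilde p;\,e^{-i\omega T/2}\widetilde w\big]=\Theta N$$
for some $N\in\mathrm H^2(\mathbb C^{2\times d})$. The bracket therefore equals $\Theta_1\vartheta N$. Its distance from $\mathcal S$ is at most $|\widetilde p-F\widetilde w|$. Apply Step 1 to $\vartheta N$. The invariance of $\varphi_c$ and Plancherel's theorem give
$$\|p\|^2+\|w\|^2\le c\|p-Fw\|^2,$$
which implies (3.3). ∎

### 3.5 Necessity for convolution kernels

We use two further known results.

- Trigonometric polynomials with values in $SU(2)$ are dense in the smooth loops in $SU(2)$ [15, Proposition 3.5.3]. They are hence $L^2$-dense in the $SU(2)$-valued step functions on the circle $\mathbb T$.
- Poletsky's theorem [14], see also [1]: if $\varphi$ is a continuous real function on $\mathbb C^r$, then the infimum of $\int_{\mathbb T}\varphi(N)$ over polynomial maps $N$ with $N(0)=A$ is a plurisubharmonic function of $A$, or is identically $-\infty$. Here $\mathbb T$ carries normalized measure.

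*Proof of necessity in Theorem 2.3.* Assume (3.3).

*Step 1: Toeplitz matrices.* We claim that (3.3) holds in $\ell^2$, for complex sequences, when $K$ is a complex lower triangular Toeplitz matrix $(\kappa_{i-j})_{0\le i,j\le J}$.

Inequality (3.3) extends to complex functions by taking real and imaginary parts. By mollification it extends to convolution with finite real combinations of Dirac masses, since $K$ and $K^*$ both converge strongly. Take $T=J+1$ and $\psi_0\in C_c^\infty(0,1)$ with $\|\psi_0\|=1$. Put
$$\psi(t)=e^{-i\pi t/(2\varepsilon)}\psi_0(t),\qquad k=\sum_{j=0}^J\big(\operatorname{Re}\kappa_j\,\delta_j+\operatorname{Im}\kappa_j\,\delta_{j+\varepsilon}\big).$$
Then $\psi(\cdot\mp\varepsilon)=\pm i\psi+o(1)$ in $L^2$ as $\varepsilon\to0$. On the orthonormal functions $\psi(\cdot-j)$, the operators $K$ and $K^*$ therefore act as the Toeplitz matrix and its adjoint, up to $o(1)$. This proves the claim.

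Next take $J=1$, $\kappa_0=0$ and $\kappa_1=\Lambda>0$. If $g(x,0)=0$, choose $u_0=x/\Lambda$, $u_1=f(x,0)$ and $v=0$. Then $|x|\le C|x|/\Lambda$ for every $\Lambda$, so $x=0$. Symmetrically, $f(0,y)=0$ implies $y=0$. Hence, for vectors $p=(u,v)$ and $w=(x,y)$ in $\mathbb C^d$,
$$|w|\le C|p-Fw|\qquad\text{if }(y,v)=0\text{ or }(x,u)=0.\tag{3.4}$$

*Step 2: analytic discs.* Let $N$ be a $\mathbb C^{2\times d}$-valued polynomial with $N(0)=0$. Let $\Theta$ be an $SU(2)$-valued trigonometric polynomial. Write $\Theta N=[p;w]$ on $\mathbb T$, with $p=(u,v)$ and $w=(x,y)$. We show that
$$\|w\|_{L^2(\mathbb T)}\le C\|p-Fw\|_{L^2(\mathbb T)}.\tag{3.5}$$
Let $\nu\ge0$ be the least integer for which $\zeta^\nu\Theta(\zeta)$ is a polynomial, and write
$$\zeta^\nu\Theta=\begin{pmatrix}a&a'\\b&b'\end{pmatrix},\qquad ab'-a'b=\zeta^{2\nu}.$$
Its constant term is nonzero. Multiply $\Theta$ on the left by a constant element of $SU(2)$ close to $I$, and pass to the limit afterwards. We may then assume that the first row of the constant term is nonzero. Say $a(0)\ne0$; the other case is symmetric.

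Let $\kappa=b/a$, viewed as a power series. The second row of $\zeta^\nu\Theta N$ minus $\kappa$ times the first equals $\zeta^{2\nu}/a$ times the second row of $N$. It is therefore $O(\zeta^{2\nu+1})$. For the Fourier coefficients we obtain:

- $x_j=u_j=0$ for $j<-\nu$.
- $y_j=v_j=0$ for $j>\nu$.
- On $-\nu\le j\le\nu$, we have $x=Ku$ and $y=K^*v$, where $K$ is the lower triangular Toeplitz matrix of $\kappa$.

Use Step 1 for the middle indices and (3.4) for the others. This proves (3.5).

For any $w'\in L^2(\mathbb T;\mathbb C^d)$ we have $\|p-Fw\|\le C\|\Theta N-[Fw';w']\|$. Since $|\Theta N|=|N|$, inequality (3.5) gives
$$\|N\|\le C_1\|\Theta N-[Fw';w']\|.$$
By density this holds for step functions $\Theta$. As $N$ is continuous, taking the infimum over step functions $\Theta$ and $w'$ yields
$$\|N\|\le C_1\|\operatorname{dist}(N,\mathcal S)\|\qquad\text{whenever }N(0)=0.\tag{3.6}$$

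*Step 3: the bridge.* Put $c=2C_1^2$ and
$$U(A)=\inf\Big\{\int_{\mathbb T}\varphi_c(N):N\text{ is a polynomial with }N(0)=A\Big\}.$$
Applying (3.6) to $N-A$ gives $\|N\|\le C_1\|\operatorname{dist}(N,\mathcal S)\|+(1+C_1)|A|$. Together with the constant choice $N=A$, this shows
$$-2(1+C_1)^2|A|^2\le U(A)\le\varphi_c(A).$$
By Poletsky's theorem $U$ is plurisubharmonic. It inherits homogeneity and invariance from $\varphi_c$, and $U(A)\le-|A|^2$ on $\mathcal S$. ∎

## 4 Examples

### 4.1 Scalar systems

In dimension one the non-strict condition is also sufficient, which gives a complete classification.

**Proposition 4.1.** *Let* (A) *hold and $n=m=1$. System (1.1) has exactly one continuous solution for every continuous kernel and all continuous data if and only if at least one of the following holds:*

(a) *$f$ does not depend on $y$;*

(b) *$g$ does not depend on $x$;*

(c) *$\widehat y\widehat f-\widehat x\widehat g$ is nonnegative for all increments, or nonpositive for all increments.*

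*Proof.* The coupling is irreducible exactly when (a) and (b) fail. So necessity follows from Theorem 2.2. Under (a) or (b), the two equations can be solved in succession. Assume (c).

Suppose $W=(X,Y)=\lambda(Ku,K^*v)$ is continuous, $|(u,v)|\le L|W|$, and $Yu-Xv$ has one sign. We claim that $W=0$. The integral of $Yu-Xv$ is zero, so $Yu=Xv$ a.e. Thus $(u,v)=\theta W$ with $|\theta|\le L$, and Gronwall's inequality gives $X=Y=0$. Applied to the difference of two solutions, this proves uniqueness.

For existence we use Schaefer's theorem in $C([0,T];\mathbb R^2)$. It suffices to bound the solutions obtained when the right-hand side of (1.1) is multiplied by $\lambda\in[0,1]$. Suppose such solutions satisfy $a_j=\|Z_j\|_\infty\to\infty$. By the Arzelà–Ascoli theorem, a subsequence of $Z_j/a_j$ converges uniformly to some $W$ with $\|W\|_\infty=1$. We may also assume that $\lambda_j\to\lambda$, and that $(F(Z_j)-F(0))/a_j\to(u,v)$ weakly-$*$ in $L^\infty$. The hypotheses of the claim pass to the limit, a contradiction. ∎

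**Example 4.2.** Let $f=3x-y$ and $g=x$. For $k\equiv1$ the system is uniquely solvable on every horizon. Indeed, the solution of the decoupling Riccati equation $-\Pi'=1+3\Pi-\Pi^2$, $\Pi(T)=0$, stays in $[0,4]$.

On the other hand, $F$ has an eigenvalue $\lambda>0$ with eigenvector $w=(\lambda,1)$, and $q_\Phi(0,w)=\lambda(P\lambda^2+Q)$. So $q_\Phi\le0$ forces $P=Q=0$. It then forces $G=0$, because $3xy-x^2-y^2$ is indefinite. By Theorem 2.2, uniqueness fails for some kernel of positive type.

Now let $f=-4x-y$ and $g=x-y$. Then $\operatorname{diag}(1,-1)$ is a strict bridge, so $F$ is uniformly well-posed over $\mathcal K_{\rm pos}$. But $yf-xg=-3xy-x^2-y^2$ is indefinite, so uniqueness fails for some smooth nonnegative kernel.

### 4.2 A non-monotone system that is well-posed for every convolution kernel

The non-quadratic part of the bridge comes from the next lemma. The cone in it need not lie in a half-space, so a linear function would not suffice.

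**Lemma 4.3.** *Let $r\ge3$, and let $\mathcal V\subset\mathbb R^r$ be a closed cone with $\mathcal V\cap(-\mathcal V)=\{0\}$. There is a continuous plurisubharmonic function $U_0$ on $\mathbb C^r$, positively homogeneous of degree one, with $U_0(x)\le-|x|/2$ on $\mathcal V$.*

*Proof.* In this proof $z=x+iy$ with $x,y\in\mathbb R^r$, and $z\cdot z=\sum z_j^2$. For a function $V$, let $\Delta_\zeta V(z)$ be the Laplacian of $\tau\mapsto V(z+\tau\zeta)$ at $\tau=0\in\mathbb C$. For $y\ne0$ put
$$t=|y|,\qquad e=y/t,\qquad a=\operatorname{dist}(x,\mathbb Re),$$
and let $\zeta_\perp$ be the component of $\zeta$ orthogonal to $\mathbb Ce$. Direct differentiation gives
$$\Delta_\zeta|y|=|\zeta_\perp|^2/t,\qquad\Delta_\zeta|z|\ge|\zeta|^2/|z|.\tag{4.1}$$

*Step 1: a function with the right sign on $\mathcal V$.* The unit vectors of $\mathcal V$ and of $-\mathcal V$ form disjoint compact sets. By the Stone–Weierstrass theorem, some real polynomial is at least $1$ on the first and at most $-1$ on the second. Let $\sum_jp_{2j+1}$ be its odd part, split into homogeneous terms, and put
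$$\phi(z)=\sum_j\frac{p_{2j+1}(z)}{(z\cdot z)^j}.$$
This function is holomorphic where $z\cdot z\ne0$, is homogeneous of degree one, and satisfies $\phi(x)\ge|x|$ on $\mathcal V\setminus\{0\}$.

Let $\chi$ be smooth, equal to $0$ on $[0,\frac13]$ and to $1$ on $[\frac23,1]$. Put $\Psi=\chi(|z\cdot z|/|z|^2)\operatorname{Re}\phi$. It is smooth away from $0$ and pluriharmonic where $|z\cdot z|>\frac23|z|^2$. Since $|z\cdot z|^2=|z|^4-4a^2t^2$, we have $a,t\ge|z|/3$ everywhere else. By homogeneity,
$$|\Delta_e\Psi|\le Ca^4t/|z|^6\qquad\text{for }y\ne0 .$$

*Step 2: correction in the direction $e$.* Put $\psi=a^2t/|z|^2$, extended by zero to $y=0$. Along the line $z+\tau e$, the number $a$ is locally constant, and $(x\cdot e,t)$ are Euclidean coordinates. Since $|z|^2=a^2+(x\cdot e)^2+t^2$, we get
$$\Delta_e\psi=-8a^4t/|z|^6 .$$
So $V=-\Psi-\Lambda\psi$ satisfies $\Delta_eV\ge0$ when $\Lambda$ is large.

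*Step 3: the other directions.* Write
$$\psi=\sum_{i,j}\frac{x_ix_j}{|z|^2}\theta_{ij}(y),\qquad\theta_{ij}(y)=\delta_{ij}|y|-\frac{y_iy_j}{|y|}.$$
Each $\theta_{ij}$ is homogeneous of degree one. Its gradient is bounded, and its Hessian is $O(1/t)$ and annihilates $e$. The terms of $\Delta_\zeta V$ containing these Hessians are therefore bounded by $C|\zeta_\perp|^2/t$.

The remaining terms form a real quadratic form in $\zeta$ of norm $O(1/|z|)$. By Step 2, it is nonnegative on $\mathbb Ce$. Hence
$$\Delta_\zeta V\ge-C\frac{|\zeta||\zeta_\perp|}{|z|}-C\frac{|\zeta_\perp|^2}{t}\ge-\frac{|\zeta|^2}{2|z|}-C'\frac{|\zeta_\perp|^2}{t}.$$
By (4.1), the continuous function $U_0=V+\frac12|z|+C'|y|$ is plurisubharmonic outside $\mathbb R^r$. Since $r\ge3$, every complex line has arbitrarily small translates that miss $\mathbb R^r$. The sub-mean inequality therefore holds on all lines by continuity. Finally, $U_0(x)=-\phi(x)+|x|/2\le-|x|/2$ on $\mathcal V\setminus\{0\}$. ∎

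Let $M$ be as in Theorem 2.4. For a Hermitian $4\times4$ matrix $\Gamma$, let $\sigma(\Gamma)\in\mathbb R^{12}$ list the real and imaginary parts of the entries of $[M,\Gamma]=M\Gamma-\Gamma M$ above the diagonal.

**Lemma 4.4.** (i) *There is a complex-linear map $\ell:\mathbb C^{4\times4}\to\mathbb C^{12}$ with $\ell([M,\Gamma])=\sigma(\Gamma)$ for all Hermitian $\Gamma$.*

(ii) *If $\Gamma\ge0$ has rank one or two, then $\sigma(\Gamma)\ne0$.*

*Proof.* With $(\mu_0,\dots,\mu_4)=(0,1,1,2,0)$, we have
$$[M,\Gamma]_{ij}=\mu_i\Gamma_{i+1,j}-\mu_{j-1}\Gamma_{i,j-1}.\tag{4.2}$$

(i) By induction on the column, (4.2) expresses every entry of $\Gamma$ below the diagonal as a complex-linear function of $[M,\Gamma]$. For $j=i+1$, the entry (4.2) is real. For $j\ge i+2$, its conjugate is a real combination of entries of $\Gamma$ below the diagonal. So the entries of $[M,\Gamma]$ above the diagonal and their conjugates are all complex-linear functions of $[M,\Gamma]$.

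(ii) Suppose $\sigma(\Gamma)=0$. By (4.2) the diagonal entries of $\Gamma$ are equal, and we normalize them to $1$. The other relations are
$$\Gamma_{12}=\Gamma_{23}=c,\qquad\Gamma_{34}=2c,\qquad\Gamma_{13}=c',\qquad\Gamma_{24}=2c'$$
for some $c,c'\in\mathbb C$. Put $b=|c'|^2-2\operatorname{Re}(c^2\overline{c'})$. The principal minors on $\{1,2,3\}$ and $\{2,3,4\}$ vanish, so
$$1-2|c|^2-b=0,\qquad1-5|c|^2-4b=0 .$$
Hence $|c|=1$ and $|\Gamma_{34}|=2$. This is impossible for a positive semidefinite matrix with unit diagonal. ∎

*Proof of Theorem 2.4.* (i) Let $\mathcal V=\{\sigma(xx^*):x\in\mathbb C^4\}$. By Lemma 4.4(ii), $|\sigma(xx^*)|$ is comparable to $|x|^2$, so $\mathcal V$ is a closed cone. The same lemma, applied to $xx^*+x'x'^*$, gives $\mathcal V\cap(-\mathcal V)=\{0\}$. Take $U_0$ from Lemma 4.3 and $S$ from (2.3), and put
$$U(A)=U_0\big(\ell(S(A))\big)+\Lambda\operatorname{Re}\operatorname{tr}S(A).$$
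This function is continuous, plurisubharmonic, $SU(2)$-invariant and homogeneous of degree two.

First let $\rho=1$. For $w=(x,y)$ and $\delta=x-y$,
$$S([Fw;w])=[M,xy^*]+\delta y^*-x\delta^*,\qquad\operatorname{Re}\operatorname{tr}S([Fw;w])=-|\delta|^2 .$$
If $\delta=0$ and $w\ne0$, the first term of $U([Fw;w])$ is $U_0(\sigma(xx^*))<0$. By compactness, $U([Fw;w])<0$ on $|w|=1$ when $\Lambda$ is large. By continuity this persists for $\rho$ near $1$. Now apply Theorem 2.3 and Lemma 3.1.

(ii) For $0<\rho<1$, write
$$H=\begin{pmatrix}M+I&-\rho I\\-\rho I&I-M^\top\end{pmatrix},\qquad\Gamma=\begin{pmatrix}I&\rho I\\\rho I&I\end{pmatrix}>0 .$$
Multiplication gives $H\Gamma+\Gamma H^\top=\operatorname{diag}(D_+,-D_-)$, where $D_\pm=M+M^\top\pm2(1-\rho^2)I$. The operator norm of $M-3I$ is $2$, so $M+M^\top\ge2I$ and $D_\pm>0$.

Suppose $\Phi\in\mathcal B_{\rm pos}$ and $q_\Phi\le0$, that is, $\Phi H+H^\top\Phi\le0$. Then
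$$0\ge\operatorname{tr}\big((\Phi H+H^\top\Phi)\Gamma\big)=\operatorname{tr}(PD_+)+\operatorname{tr}(QD_-)\ge0 .$$
So $P=0$, $Q=0$ and $\Phi H+H^\top\Phi=0$. The off-diagonal block of the last identity is $G(M+I)=(M-I)G$. The spectra $\{4\}$ and $\{2\}$ are disjoint, so $G=0$.

(iii) Let $V_1\times V_2$ be invariant. Since $\rho\ne0$, we have $V_1=V_2$, and this space is invariant under both $M$ and $M^\top$. The invariant subspaces of $M$ are spanned by initial segments of the standard basis, and those of $M^\top$ by final segments. Hence $F$ is irreducible. The claim follows from (ii) and Theorem 2.2. ∎

## 5 Conclusion

For system (1.1) with a Lipschitz coupling, the two classical hypotheses of the method of continuation have exact meanings. Strong monotonicity is equivalent to uniform well-posedness over all kernels. A constant strict bridge is equivalent to uniform well-posedness over kernels of positive type. For convolution kernels and linear couplings, the exact hypothesis is a plurisubharmonic bridge, and it holds for some systems that satisfy neither classical one.

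We have not characterized the nonlinear couplings that are uniformly well-posed over convolution kernels. We also do not know whether the dimension in Theorem 2.4 is the smallest possible.
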